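# Joint-Coding Gains of Parallel Two-Receiver Broadcast Channels, and Why Capacity Has No Finite-Dimensional Convex Additive Description

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how the capacity of parallel two-receiver discrete memoryless broadcast channels depends on the components. Each component has a five-message capacity region, which covers common and private requests with receiver message side information. For semi-deterministic and more capable components, these regions determine the sum capacity of the product. We first characterize, up to an arbitrarily small error, what can happen in general. As a function of the number of copies of each component, the gain of joint over separate coding is continuous, concave, homogeneous, and zero on the axes. Conversely, every such function is within $\epsilon$ bits per component use of the gain of explicit channels that share one five-message capacity region, and its zeros are reproduced exactly. We then deduce that sum capacity is not the supremum of any fixed function over a convex set of fixed finite dimension that contains the origin and adds under channel products.

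## I. Introduction

We consider two-receiver broadcast channels that consist of independent parallel components, such as frequency bands. Receiver message side information arises in these channels even when none is given a priori, because what a receiver decodes on one component is side information on another. The five-message setup of Asadi, Ong, and Johnson [1] contains every configuration of requests and message side information for two receivers. It is therefore natural to ask whether the capacity region of this setup, or of any finite extension of it, records all that a component can contribute. The relevant known results fall into two groups.

1. A single channel with receiver message side information:
   - (a) The capacity region is known for degraded message sets [2], deterministic and more capable channels [1], and semi-deterministic channels [3].
   - (b) A unified scheme built on Marton's coding achieves capacity in all the cases surveyed in [1].
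2. Parallel channels without side information:
   - (a) The capacity region is known for two reversely degraded components [4], [5].
   - (b) It is also known for two reversely semi-deterministic or reversely more capable components [6].

In the second group, joint coding can increase the sum rate, but the five-message regions of the components account for the whole increase (see Section IV-A).

Recently, Huang, Liu, and Liu [7] showed that Marton's inner bound improves when it is applied to two uses of a channel. That result concerns an inner bound, since capacity itself is additive over copies of one channel. Salek and Smith [8] expressed the general capacity region through auxiliary variables with unbounded alphabets and a stationarity constraint. Neither result describes how the capacities of different channels combine.

### A. Contributions

Grokop and Tse [9] asked which constraints hold for the capacity region of every broadcast channel. We ask the corresponding question for parallel channels, and obtain three results.

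- Up to an arbitrarily small error, the joint-coding gain can be any continuous, concave, homogeneous function that vanishes on the axes, and nothing else (Theorem 2). This holds even if all components have the same five-message capacity region and the scheme of [1] achieves it.
- The sets of components on which separate coding is exactly optimal can be any downward-closed family containing the singletons (Corollary 1). In particular, $m$ components can gain together although no $m-1$ of them gain, in any numbers of copies.
- No convex region of fixed finite dimension that contains the origin and adds under products gives the sum capacity as the supremum of a fixed function (Theorem 3). This excludes every capacity formula made of finitely many rate inequalities whose information terms tensorize jointly.

The channels we construct have very large alphabets, and their gains are small compared with their capacities.

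## II. System Model

A channel $W$ is a law $p(y_1,y_2\mid x)$ on finite alphabets, used without memory or feedback. Logarithms are to base two. As in [1], the sender encodes independent uniform messages $M_1,\dots,M_5$ of rates $R_1,\dots,R_5$. Receiver 1 knows $M_5$ and requests $(M_1,M_2,M_4)$. Receiver 2 knows $M_4$ and requests $(M_1,M_3,M_5)$.

**Definition 1.** The *capacity region* $\mathcal C(W)$ is the closure of the set of rate tuples achievable with vanishing average error probability. The *sum capacity* $C_{\rm s}(W)$ is the largest $R_2+R_3$ with $(0,R_2,R_3,0,0)\in\mathcal C(W)$.

The product $W\times W'$ takes one input for each component, and gives each receiver its two independently generated outputs. For channels $W_1,\dots,W_m$ and $t\in\mathbb Z_+^m$, let $W^t$ be the product containing $t_i$ copies of $W_i$, and let $|t|=\sum_i t_i$.

**Definition 2.** The *gain* of the family $W_1,\dots,W_m$ is
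$$g(t)=C_{\rm s}(W^t)-\sum_i t_iC_{\rm s}(W_i).$$
The family is *matched* if $\mathcal C(W_1)=\dots=\mathcal C(W_m)$.

**Definition 3.** A function $\phi:\mathbb R_+^m\to\mathbb R$ is *admissible* if it is continuous and concave, satisfies $\phi(kt)=k\phi(t)$ for $k\ge0$, and vanishes on the coordinate axes.

An admissible function is superadditive. It is therefore nonnegative and nondecreasing.

**Definition 4.** An *additive description of dimension $d$* consists of an arbitrary function $f:\mathbb R^d\to[-\infty,\infty]$ and, for each channel $W$, a convex set $\Theta(W)\subseteq\mathbb R^d$ containing the origin, such that
$$\Theta(W\times W')=\Theta(W)+\Theta(W').$$
It is *exact* for $W$ if $C_{\rm s}(W)=\sup_{z\in\Theta(W)}f(z)$.

We use the inner bound of [1, Theorem 1] in its closed form. For any $p(u_0,u_1,u_2)$ and any function $x(u_0,u_1,u_2)$, the region $\mathcal C(W)$ contains all nonnegative tuples with
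$$
\begin{aligned}
R_1+R_2+R_4&\le I(U_0,U_1;Y_1),\\
R_1+R_3+R_5&\le I(U_0,U_2;Y_2),\\
R_1+R_2+R_3+R_4&\le I(U_0,U_1;Y_1)+I(U_2;Y_2\mid U_0)-I_0,\\
R_1+R_2+R_3+R_5&\le I(U_0,U_2;Y_2)+I(U_1;Y_1\mid U_0)-I_0,\\
2R_1+R_2+R_3+R_4+R_5&\le I(U_0,U_1;Y_1)+I(U_0,U_2;Y_2)-I_0,
\end{aligned}\tag{1}
$$
where $I_0=I(U_1;U_2\mid U_0)$.

## III. Proposed Channels and Inner Bound

This section constructs channels $W_1,\dots,W_m$ from an admissible $\phi$ and an $\epsilon>0$. Their achievable rates are given in Theorem 1.

(*Cycles*) For a probability vector $q$ on $\{1,\dots,m\}$, let $P_q$ be the count vector of $s$ independent draws from $q$. By uniform continuity and Chebyshev's inequality, we can fix $s\ge\max\{m,2\}$ such that
$$\mathbb E\,\phi(P_q/s)\ge\phi(q)-\epsilon/2\quad\text{for all }q.\tag{2}$$
Call $p\in\mathbb Z_+^m$ a *bundle* if $|p|=s$ and $\phi(p)>0$. Fix a positive integer $\ell$ and a number $0<\delta\le\min\{\epsilon/2,1/2\}$ such that $s\delta<\phi(p)\le\ell$ for every bundle $p$. Put
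$$\nu_p=\frac{\ell-\phi(p)}{s}+\delta\in(0,\ell].\tag{3}$$

For each bundle $p$, create $s$ new *types* and arrange them in a directed cycle. Let channel $i$ own $p_i$ of them. Label all types by distinct integers in $\{1,\dots,h\}$, for some $h\ge1$. The successor and predecessor of type $j$ on its cycle are denoted by $j^+$ and $j^-$.

(*Functions*) Fix an even integer $\Lambda\ge2$ so large that
$$\Lambda\ge16h\log\Lambda,\qquad \log(1+2^{\ell-\gamma})\le\frac\delta2,\qquad\text{where }\gamma=\frac{\Lambda}{32h4^h}.\tag{4}$$
In particular, $\gamma\ge\ell\ge1$. Define
$$r_j=\Lambda^{2j},\qquad \beta_j=\Lambda^{h+1-j},\qquad \alpha_j=r_j\beta_j=\Lambda^{h+1+j},\qquad N=\Lambda^{2h+1}.$$
For $a,b\in\{0,1\}^N$, read the first $\alpha_j$ bits of $a$ as a polynomial of degree less than $r_j$ over $\mathbb F_{2^{\beta_j}}$, using a fixed binary basis. Evaluate it at the element given by the first $\beta_j$ bits of $b$. Let $F_j(a,b)$ be the first $\ell$ bits of the result.

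(*Channel Law*) The input of $W_i$ consists of

- a *mode* $\sigma$, which is I, II, or a type owned by channel $i$;
- words $a,b,a',b'\in\{0,1\}^N$;
- elements $v_1,v_2\in\mathbb F_{2^L}$ and words $e_1,e_2\in\{0,1\}^\ell$.

The input determines the *check words* $c_1,c_2$ and the law of a noise variable $Z\in\{0,1\}^\ell$ as follows.

| Mode $\sigma$ | $c_1$ | $c_2$ | $Z$ |
|---|---|---|---|
| I | first $2\ell$ bits of $b$ | $0$ | $0$ |
| II | $0$ | first $2\ell$ bits of $a$ | $0$ |
| type $j$ of bundle $p$ | $F_j(a,b)\oplus F_{j^+}(a',b')$ | $0$ | a fixed law of entropy $\nu_p$ |

The *keys* are $K_1=(\sigma,a,a',c_1)$ and $K_2=(\sigma,b,b',c_2)$. Each takes at most $\kappa=(h+2)2^{2N+2\ell}$ values. Choose $L$ with $\kappa^22^{-L}\le\delta/(2\ell)$, and embed the values of each key injectively in $\mathbb F_{2^L}$. The outputs are
$$Y_1=(S_1,\ a,\ v_1+S_1K_1,\ e_1\oplus Z),\qquad Y_2=(S_2,\ b,\ v_2+S_2K_2,\ e_2),\tag{5}$$
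where $S_1,S_2$ are uniform on $\mathbb F_{2^L}$ and independent of everything else.

The sender does not know $S_1$, so any part of $K_1$ that receiver 1's messages do not determine acts as noise. The same holds at receiver 2. As the converse will show, each check word costs about $\ell$ bits of sum rate, and a saving requires all the types of a cycle.

Put $C_0=N+L+\ell$, and let $\mathcal P$ be the set of nonnegative tuples with
$$
\begin{aligned}
R_1+R_2+R_4&\le C_0,\\
R_1+R_3+R_5&\le C_0,\\
R_1+R_2+R_3+\tfrac12(R_4+R_5)&\le2C_0-\ell.
\end{aligned}\tag{6}
$$

**Theorem 1.** For each $W_i$, the inner bound (1) contains $\mathcal P$. For each bundle $p$,
$$C_{\rm s}(W^p)\ge s(2C_0-\ell)+\phi(p)-s\delta.\tag{7}$$

*Proof:* In both schemes, all the variables $a,b,v_1,v_2,e_1,e_2$ are independent and uniform.

(*Separate Coding*) Set $a'=b'=0$. Use mode I with probability $\lambda$ and mode II otherwise. Let $U_0=(\sigma,c_1,c_2)$, $U_1=(a,v_1,e_1)$, and $U_2=(b,v_2,e_2)$. Then $I_0=0$, and
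$$I(U_0,U_1;Y_1)=I(U_0,U_2;Y_2)=C_0,$$
$$I(U_2;Y_2\mid U_0)=C_0-2\lambda\ell,\qquad I(U_1;Y_1\mid U_0)=C_0-2(1-\lambda)\ell.$$
A tuple in $\mathcal P$ satisfies the first, second, and fifth inequalities of (1). The left sides of the third and fourth are each at most $2C_0$, and their sum is at most $4C_0-2\ell$. Hence these two inequalities also hold for some $\lambda\in[0,1]$.

(*Joint Coding*) Assign the $s$ types of $p$ as the modes of the $s$ components of $W^p$, and index the components by type. Set $a'_j=a_{j^+}$ and $b'_j=b_{j^+}$. The check words are then
$$c_{1,j}=F_j(a_j,b_j)\oplus F_{j^+}(a_{j^+},b_{j^+}).$$
They sum to zero around the cycle, so their joint entropy is at most $(s-1)\ell$.

Let $U_0$ be constant, $U_1=(a_j,v_{1,j},e_{1,j})_j$, and $U_2=(b_j,v_{2,j},e_{2,j})_j$. Given the states, each receiver's output is uniform on $sC_0$ bits. Receiver 2's output is determined by $U_2$ and the states. Receiver 1's output is determined by $U_1$, the states, the check words, and the noise. Thus (1) achieves
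$$R_2=sC_0-(s-1)\ell-s\nu_p,\qquad R_3=sC_0.$$
Substituting (3) gives (7). ∎

Feeding one component with the inputs of another follows the examples of Fortnow and Feige for repeated two-prover games; see [10] and [11, Appendix A]. The saving of one word per cycle, and the deletion of cycles in the converse, are borrowed from index coding [12].

## IV. Capacity Results

We now characterize the possible gains in Theorem 2, and use this characterization to exclude additive descriptions in Theorem 3.

**Theorem 2.**

(i) The gain of any family of $m$ channels is the restriction of an admissible function to $\mathbb Z_+^m$.

(ii) For every admissible $\phi$ and every $\epsilon>0$, the channels of Section III form a matched family with capacity region $\mathcal P$, and
$$\phi(t)-\epsilon|t|\le g(t)\le\phi(t)\qquad\text{for all }t\in\mathbb Z_+^m.\tag{8}$$
If $\phi(t)=0$, then $\mathcal C(W^t)=|t|\mathcal P$. If $\phi(t)>0$, then $g(t)>0$.

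The converse needed for part (ii) is deferred to Appendix A. The remaining steps are given here.

*Proof:* (*Necessity*) Let $G(t)=C_{\rm s}(W^t)$. Grouping channel uses gives $G(kt)=kG(t)$ for positive integers $k$. Separate coding gives $G(t+t')\ge G(t)+G(t')$.

Adding one component with output alphabets $\mathcal Y_1,\mathcal Y_2$ increases $G$ by at most $\log(|\mathcal Y_1||\mathcal Y_2|)$. To see this, take a private-message code of length $n$ for the larger product and discard the extra outputs. This lowers $I(M_2;Y_1^n)+I(M_3;Y_2^n)$ by at most $n\log(|\mathcal Y_1||\mathcal Y_2|)$. What remains is an achievable sum rate for $W^{nt}$, by (1) with constant $U_0$ and $(U_1,U_2)=(M_2,M_3)$.

Hence $G$ extends to a Lipschitz, homogeneous, superadditive function on $\mathbb Q_+^m$, and then on $\mathbb R_+^m$. Such a function is concave. Subtracting the linear function that agrees with it on the axes proves (i).

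(*Achievability*) Appendix A shows that every tuple in $\mathcal C(W^t)$ satisfies
$$
\begin{aligned}
R_1+R_2+R_4&\le|t|C_0,\\
R_1+R_3+R_5&\le|t|C_0,\\
R_1+R_2+R_3+\tfrac12(R_4+R_5)&\le|t|(2C_0-\ell)+\phi(t).
\end{aligned}\tag{9}
$$
Together with Theorem 1, this gives $\mathcal C(W^t)=|t|\mathcal P$ whenever $\phi(t)=0$. In particular, $\mathcal C(W_i)=\mathcal P$ and $C_{\rm s}(W_i)=2C_0-\ell$. The last line of (9) then gives $g\le\phi$.

By (7) and $g\ge0$, we have $g(p)\ge\phi(p)-s\delta$ for every $p\in\mathbb Z_+^m$ with $|p|=s$. For $t\ne0$, put $q=t/|t|$. Part (i), Jensen's inequality, and (2) yield
$$g(t)\ge\frac{|t|}{s}\,\mathbb E\,g(P_q)\ge|t|\left(\phi(q)-\frac\epsilon2-\delta\right)\ge\phi(t)-\epsilon|t|.$$

Finally, suppose that $\phi(t)>0$. Since $s\ge m$, some $p$ with $|p|=s$ has the same support as $t$. Then $p\ge q$ componentwise, so $\phi(p)>0$ and $p$ is a bundle. Thus $g(p)\ge\phi(p)-s\delta>0$. The event $P_q=p$ has positive probability, so $g(t)>0$. ∎

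**Corollary 1.** Let $\mathcal F$ be a family of subsets of $\{1,\dots,m\}$ that contains all singletons and is closed under taking subsets. There is a matched family of channels for which $\mathcal C(W^t)=\sum_it_i\mathcal C(W_i)$ if the support of $t$ lies in $\mathcal F$, and $g(t)>0$ otherwise.

*Proof:* Apply Theorem 2 to $\phi(t)=\sum_{E\notin\mathcal F}\min_{i\in E}t_i$. This function is admissible, and it vanishes exactly when the support of $t$ lies in $\mathcal F$. ∎

**Theorem 3.** For every $d$, there is a matched family of $d+2$ channels such that no additive description of dimension $d$ is exact for all the products $W^t$.

*Proof:* Take $m=d+2$ and $\phi(t)=\min_it_i$ in Theorem 2. Write $c=2C_0-\ell$ and $\mathbf 1=(1,\dots,1)$, so that $g(\mathbf 1)>0$. Choose an integer $k$ with $kg(\mathbf 1)>mc$. Then
$$C_{\rm s}(W^{k\mathbf 1})>(km+m)c.$$

Suppose that $(f,\Theta)$ is exact for all products. Then some $z\in\Theta(W^{k\mathbf 1})$ has $f(z)>(km+m)c$. By additivity and convexity, $z=k\sum_iz_i$ with $z_i\in\Theta(W_i)$.

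The point $z/(km)$ lies in the convex hull of $d+2$ points of $\mathbb R^d$. By Carathéodory's theorem, $z=km\sum_iq_iz_i$ for a probability vector $q$ with a zero entry. Put $t_i=\lceil kmq_i\rceil$. Each $\Theta(W_i)$ is convex and contains the origin, so $(kmq_i/t_i)z_i\in\Theta(W_i)$ whenever $t_i>0$. Therefore $z\in\Theta(W^t)$.

Since $t$ has a zero entry, Theorem 2 gives
$$f(z)\le C_{\rm s}(W^t)=|t|c\le(km+m)c,$$
which is a contradiction. ∎

### A. Discussion on Prior Known Results

We first compare Theorem 2 with the known classes. For $\lambda\in[0,1]$, define
$$C_\lambda(W)=\max_{R\in\mathcal C(W)}\big[R_1+R_2+R_3+\lambda R_4+(1-\lambda)R_5\big].$$
The $\lambda$-sum-rate of Geng, Gohari, Nair, and Yu [6] is the maximum of
$$\lambda I(U_0;Y_1)+(1-\lambda)I(U_0;Y_2)+I(U_1;Y_1\mid U_0)+I(U_2;Y_2\mid U_0)-I_0.$$
Its multi-letter limit equals $C_\lambda(W)$. One direction follows from (1), and the other from Fano's inequality with $U_0=(M_1,M_4,M_5)$, $U_1=M_2$, and $U_2=M_3$.

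By [6, Lemma 1], Marton's sum rate is the minimum of the $\lambda$-sum-rates. By [6, Theorem 1], the $\lambda$-sum-rate is additive when one factor is semi-deterministic or more capable. For components in these classes, it follows that
$$C_{\rm s}(W^t)=\min_{\lambda\in[0,1]}\sum_it_iC_\lambda(W_i).$$
Their five-message regions thus determine the sum capacity of the product, and a matched family of such channels has no gain. Theorem 2 shows that, in general, matching does not reduce the closure of the set of possible gains at all.

Theorem 3 applies to the usual form of single-letter bounds. Suppose that a bound consists of $d$ inequalities $DR\le z$, where $D$ is a fixed matrix and $z$ is a vector of information terms, with a time-sharing variable included. Let $\Theta(W)$ contain all vectors dominated by some such $z$, and put
$$f(z)=\sup\{R_2+R_3: R\ge0,\ DR\le z\}.$$
The terms *tensorize jointly* if $\Theta(W\times W')=\Theta(W)+\Theta(W')$. In standard proofs, one inclusion comes from independent auxiliaries, and the other from the chain rule and the Csiszár sum identity. The Nair–El Gamal outer bound [13] is an example with $d=4$, and it was shown to be loose in [6].

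By Theorem 3, no bound of this kind is tight for all channels, whatever the number and cardinalities of its auxiliaries. The theorem does not cover intersections over infinitely many constraints, such as the auxiliary-receiver bounds [14]. Nor does it cover formulas that do not tensorize, such as the one in [8].

## V. Conclusion

We determined the closure of the set of joint-coding gains of parallel two-receiver broadcast channels. It consists of all admissible functions, even when the components share a five-message capacity region achieved by the unified scheme. A gain can require arbitrarily many different components at once, and consequently sum capacity has no additive description of finite dimension. Whether additive descriptions of growing dimension can approximate sum capacity within a factor tending to one is left open.

## Appendix A

This appendix proves the outer bound (9). Put $\theta=1-\delta/(2\ell)$, so that $\theta\ge3/4$. For a random binary string $\mathbf A$, let $\Delta(\mathbf A\mid Q)$ be its length minus $H(\mathbf A\mid Q)$. This quantity is nonnegative, and it is superadditive over disjoint substrings.

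We need two lemmas. The first is a finite-field relative of the aligned-images argument of Davoodi and Jafar [15].

**Lemma 1.** Let $V^T,K^T$ be random sequences over $\mathbb F_{2^L}$, where each $K_\tau$ takes at most $\kappa$ values. Let $S^T$ be i.i.d. uniform and independent of $(V^T,K^T,Q)$, and put $O_\tau=V_\tau+S_\tau K_\tau$. Then
$$H(O^T\mid S^T,Q)\ge\theta H(K^T\mid Q).$$

*Proof:* First let $T=1$, and condition on a value of $Q$. We can write $V=\omega(K)$ for a random function $\omega$ independent of $(K,S)$. For each $\omega$, two distinct keys give the same output for at most one value of $S$. The map $k\mapsto\omega(k)+Sk$ is therefore injective with probability at least $1-\kappa^22^{-L}\ge\theta$. Hence
$$H(O\mid S)\ge H(O\mid S,\omega)\ge\theta H(K).$$

For $T>1$, write $K_2^T=(K_2,\dots,K_T)$, and similarly for the other sequences. The one-letter case gives
$$
\begin{aligned}
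H(O_1\mid S_1,Q)&=I(K_2^T;O_1,S_1\mid Q)+H(O_1\mid S_1,Q,K_2^T)\\
&\ge\theta I(K_2^T;O_1,S_1\mid Q)+\theta H(K_1\mid Q,K_2^T).
\end{aligned}
$$
Induction, with $(Q,O_1,S_1)$ in place of $Q$, gives
$$H(O_2^T\mid S^T,Q,O_1)\ge\theta H(K_2^T\mid Q,O_1,S_1).$$
Adding the two inequalities proves the lemma. ∎

The second lemma is proved in Appendix B.

**Lemma 2.** Assign a fixed type $j_\tau$ to each index $\tau$ of a finite set $J$, so that every cycle has an unused type. Let $\mathbf A,\mathbf A',\mathbf B,\mathbf B'$ be sequences of $N$-bit words indexed by $J$, with any joint law. Put $c_\tau=F_{j_\tau}(A_\tau,B_\tau)\oplus F_{j_\tau^+}(A'_\tau,B'_\tau)$. Then
$$I(\mathbf A,\mathbf A',\mathbf c\,;\mathbf B,\mathbf B')+\tfrac12\Delta(\mathbf A)+\tfrac12\Delta(\mathbf B)\ge|J|(\ell-\delta/2).$$

*Proof of (9):* Consider a sequence of codes of length $n$ for $W^t$ with vanishing error probability. There are $T=n|t|$ component uses, which we call *letters*. Bold symbols denote sequences over all letters. Put
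$$Q=(M_1,M_4,M_5),\qquad H_1=H(\mathbf Y_1\mid\mathbf S_1,Q,M_2),\qquad H_2=H(\mathbf Y_2\mid\mathbf S_2,Q,M_3).$$

(*Fano Bounds*) The states are independent of the messages. Fano's inequality and (5) give, with $\epsilon_n\to0$,
$$
\begin{aligned}
n(R_1+R_2+R_4-\epsilon_n)&\le I(Q,M_2;\mathbf Y_1\mid\mathbf S_1)\le TC_0-H_1,\\
n(R_2-\epsilon_n)&\le I(M_2;\mathbf Y_1\mid\mathbf S_1,Q)\le TC_0-\Delta(\mathbf A\mid Q)-H_1.
\end{aligned}
$$
The analogous bounds hold at receiver 2. This proves the first two lines of (9). Half the sum of the four bounds is
$$
\begin{aligned}
&n\big(R_1+R_2+R_3+\tfrac12(R_4+R_5)-2\epsilon_n\big)\\
&\qquad\le2TC_0-H_1-H_2-\tfrac12\Delta(\mathbf A\mid Q)-\tfrac12\Delta(\mathbf B\mid Q).
\end{aligned}\tag{10}
$$

(*Reduction to the Keys*) Let $\Pi$ be the sum of the noise entropies of the modes used. It is a function of the messages. Expand $H_1$ over the last three entries of $Y_1$ in order. Apply Lemma 1 to the second of these entries, and condition on the input in the third. This gives
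$$
\begin{aligned}
H_1&\ge H(\mathbf A\mid Q,M_2)+\theta H(\mathbf K_1\mid\mathbf A,Q,M_2)+\mathbb E\,\Pi\\
&=(1-\theta)H(\mathbf A\mid Q,M_2)+\theta H(\mathbf K_1\mid Q,M_2)+\mathbb E\,\Pi.
\end{aligned}
$$
In the same way,
$$H_2\ge(1-\theta)H(\mathbf B\mid Q,M_3)+\theta H(\mathbf K_2\mid Q,M_3).$$
Since $I(M_2;M_3\mid Q)=0$, any random variables $G,G'$ satisfy
$$I(G;G'\mid Q)\le H(G\mid Q,M_2)+H(G'\mid Q,M_3).$$
The right side of (10) is therefore at most $2TC_0-\Psi(Q)-\mathbb E\,\Pi$, where
$$\Psi(Q)=\theta I(\mathbf K_1;\mathbf K_2\mid Q)+(1-\theta)I(\mathbf A;\mathbf B\mid Q)+\tfrac12\Delta(\mathbf A\mid Q)+\tfrac12\Delta(\mathbf B\mid Q).\tag{11}$$
It remains to show that
$$\Psi(Q)+\mathbb E\,\Pi\ge T\ell-n\phi(t).\tag{12}$$

(*Fixing the Modes*) Let $\Gamma$ consist of the mode sequence and the check words of all letters in modes I and II. It is a function of $\mathbf K_1$, and it is also a function of $\mathbf K_2$. Rewrite (11) as
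$$\Psi(Q)=\theta I(\mathbf K_1;\mathbf K_2\mid Q)+(1-\theta)\Delta(\mathbf A,\mathbf B\mid Q)+(\theta-\tfrac12)\big[\Delta(\mathbf A\mid Q)+\Delta(\mathbf B\mid Q)\big].$$
Conditioning further on $\Gamma$ lowers the mutual information by exactly $H(\Gamma\mid Q)$. It raises each $\Delta$ term by at most this amount. The coefficients of the three $\Delta$ terms are nonnegative and sum to $\theta$. Hence $\Psi(Q)\ge\Psi(Q,\Gamma)$.

(*Counting Bundles*) Fix a value of $(Q,\Gamma)$, and let $\Psi$ be the expression (11) under the resulting conditional law. The modes are now deterministic. Let $T_0$ be the number of letters in modes I and II, and let $T_p$ be the number whose mode is a type of bundle $p$.

On the cycle of $p$, choose a least used type, and let $x_p$ be its number of letters. Then
$$sx_p\le T_p,\qquad\sum_px_p\,p\le nt\quad\text{componentwise}.\tag{13}$$
The second inequality holds because channel $i$ has $nt_i$ letters and owns $p_i$ types of $p$.

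Let $J$ be the set of letters whose mode is a type other than the chosen ones. Lemma 2 applies to $J$. Moreover, each letter in mode I or II has $2\ell$ bits of $\mathbf A$ or $\mathbf B$ fixed by $\Gamma$. Dropping the second term of (11) and using superadditivity of $\Delta$, we obtain
$$
\begin{aligned}
\Psi&\ge\ell T_0+\theta\big[I(\mathbf K_1;\mathbf K_2)+\tfrac12\Delta(\mathbf A_J)+\tfrac12\Delta(\mathbf B_J)\big]\\
&\ge\ell T_0+\theta(\ell-\delta/2)|J|\\
&\ge\ell T_0+(\ell-\delta)\sum_p(T_p-x_p).
\end{aligned}
$$
Now add $\Pi=\sum_p\nu_pT_p$. By (3), (13), and $\phi(p)\le\ell$,
$$\Psi+\Pi\ge\ell T+\sum_p\left[\frac{\ell-\phi(p)}{s}\,T_p-\ell x_p\right]\ge\ell T-\sum_px_p\phi(p).$$
Since $\phi$ is superadditive and nondecreasing, (13) gives $\sum_px_p\phi(p)\le n\phi(t)$. Averaging over $(Q,\Gamma)$ proves (12). Dividing (10) by $n$ and letting $n\to\infty$ gives the last line of (9). ∎

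## Appendix B

This appendix proves Lemma 2. The idea is that each function $F_j$ dominates all the other types in an operator norm of its own.

Give every finite set the uniform probability measure. A real matrix $M$ acts by $(M\psi)(a)=\mathbb E_bM(a,b)\psi(b)$. For $r\ge2$, let $\|M\|_r$ be its norm from $L^r$ to $L^r$. Write $\circ$ for the entrywise product. We use four facts.

**(N1)** We have $\|M\otimes M'\|_r\le\|M\|_r\|M'\|_r$, and the all-ones matrix has norm one.

The first claim follows by applying the two factors one at a time, and the second from Jensen's inequality.

**(N2)** Let $G$ have entries $\pm1$. If $G$ has at most $2^k$ distinct rows, then $\|M\circ G\|_r\le2^{k/r}\|M\|_r$. If it has at most $2^k$ distinct columns, then $\|M\circ G\|_r\le2^k\|M\|_r$.

For the first claim, let $G_y$ run over the distinct rows. Then
$$\|(M\circ G)\psi\|_r^r\le\sum_y\|M(G_y\psi)\|_r^r\le2^k\|M\|_r^r\|\psi\|_r^r.$$
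For the second, split $\psi$ over the classes of equal columns and use the triangle inequality.

**(N3)** If $M$ has entries $\pm1$, then $\|M\|_2^4\le\|M\|_r$.

Indeed, the sum of the fourth powers of the singular values is
$$\mathbb E_{a,\tilde a,b,\tilde b}\,M(a,b)M(a,\tilde b)M(\tilde a,b)M(\tilde a,\tilde b).$$
For fixed $(\tilde a,\tilde b)$, the average over $(a,b)$ is at most $\|M\psi\|_1\le\|M\|_r$, where $\psi=M(\tilde a,\cdot)$.

**(N4)** For nonzero $\xi\in\{0,1\}^\ell$, the matrix $M(a,b)=(-1)^{\xi\cdot F_j(a,b)}$ satisfies $\|M\|_{r_j}\le\sqrt{r_j}\,2^{-\beta_j/2}$.

This is the moment argument behind Raz's extractor [16]. Write $r=r_j$ and $\beta=\beta_j$. Averaging $\psi$ over the unused bits of $b$ does not increase its norm, so we may take $b\in\mathbb F_{2^\beta}$. By polynomial interpolation, the signs $M(a,b)$, indexed by $b$, are unbiased and $r$-wise independent for uniform $a$. Since $r$ is even, the $r$-th moment of $M\psi$ is the same as for independent signs. Khintchine's inequality then gives
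$$\|M\psi\|_r\le\sqrt r\,2^{-\beta}\Big(\sum_b\psi(b)^2\Big)^{1/2}\le\sqrt r\,2^{-\beta/2}\|\psi\|_r.$$

*Proof of Lemma 2:* (*Reduction to a Matrix Norm*) Let $P$ be the joint law of $(\mathbf A,\mathbf A',\mathbf c)$ and $(\mathbf B,\mathbf B')$, with marginals $P_1$ and $P_2$. Let $\mu_1,\mu_2$ be the densities of $\mathbf A,\mathbf B$ relative to the uniform law. Denote the left side of the lemma by $\Omega$. Jensen's inequality gives
$$-\Omega=\mathbb E_P\log\frac{P_1P_2}{P\sqrt{\mu_1\mu_2}}\le\log\sum_{\operatorname{supp}P}\frac{P_1P_2}{\sqrt{\mu_1\mu_2}}.\tag{14}$$

For each $\mathbf a$, draw $(\mathbf a'(\mathbf a),\mathbf c(\mathbf a))$ from its conditional law under $P_1$. Independently, for each $\mathbf b$, draw $\mathbf b'(\mathbf b)$ from its conditional law under $P_2$. Define these maps arbitrarily at points of probability zero. Given the maps, let $M(\mathbf a,\mathbf b)$ be the indicator that
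$$D_\tau:=F_{j_\tau}(a_\tau,b_\tau)\oplus F_{j_\tau^+}\big(a'_\tau(\mathbf a),b'_\tau(\mathbf b)\big)\oplus c_\tau(\mathbf a)=0\quad\text{for all }\tau\in J.$$

These equations hold on the support of $P$. The sum in (14) is thus at most the average, over the maps, of
$$\mathbb E_{\mathbf a,\mathbf b}\Big[\sqrt{\mu_1(\mathbf a)}\,M(\mathbf a,\mathbf b)\sqrt{\mu_2(\mathbf b)}\Big]\le\|M\|_2.$$
It therefore suffices to prove, for every choice of the maps, that
$$\|M\|_2\le2^{-|J|(\ell-\delta/2)}.\tag{15}$$

(*Choosing a Type*) Expand $M$ in characters:
$$M=2^{-\ell|J|}\sum_\xi\chi_\xi,\qquad\chi_\xi=\prod_{\tau\in J}(-1)^{\xi_\tau\cdot D_\tau},$$
where $\xi$ runs over $(\{0,1\}^\ell)^J$. Fix $\xi\ne0$. Let $w_j$ count the indices of type $j$ with $\xi_\tau\ne0$, and let $w=\sum_jw_j$.

Start at a type with the largest $w_j$, and move from $j$ to $j^-$ as long as $w_{j^-}>w_j/4$. The walk cannot enter an unused type, and every cycle has one. It therefore stops after fewer than $h$ moves, at a type $i$ with
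$$w_{i^-}\le\frac{w_i}{4},\qquad w_i\ge\frac{w}{h4^h}.\tag{16}$$

(*Bounding a Character*) We bound $\|\chi_\xi\|_{r_i}$ by sorting the factors of $\chi_\xi$ into four groups.

1. There are $w_i$ nontrivial factors of the form $(-1)^{\xi_\tau\cdot F_i(a_\tau,b_\tau)}$. By (N1) and (N4), their product has norm at most $(\sqrt{r_i}\,2^{-\beta_i/2})^{w_i}$.
2. There are $w_{i^-}$ nontrivial factors in which $F_i$ is applied to primed words. Each has at most $2^{\beta_i}$ distinct columns. By (N2), each multiplies the bound by at most $2^{\beta_i}$.
3. At most $2w$ nontrivial factors involve an $F_j$ with $j\ne i$. If $j>i$, such a factor has at most $2^{\beta_j}$ distinct columns, and $\beta_j\le\beta_i/\Lambda$. If $j<i$, it has at most $2^{\alpha_j}$ distinct rows, and $\alpha_j/r_i\le\beta_i/\Lambda$. By (N2), each multiplies the bound by at most $2^{\beta_i/\Lambda}$.
4. The factors involving $c_\tau(\mathbf a)$ depend only on $\mathbf a$, and leave the norm unchanged.

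By (4) and (16), we have $\tfrac12\log r_i\le h\log\Lambda\le\beta_i/16$ and $2w/\Lambda\le w_i/16$. Consequently,
$$\log\|\chi_\xi\|_{r_i}\le w_i\beta_i\left(\frac1{16}-\frac12+\frac14+\frac1{16}\right)=-\frac{w_i\beta_i}{8}\le-4\gamma w,$$
where the last step uses $\beta_i\ge\Lambda$ and (16).

By (N3), $\|\chi_\xi\|_2\le2^{-\gamma w}$. This bound also holds for $\xi=0$. Summing over $\xi$ gives
$$\|M\|_2\le2^{-\ell|J|}\big(1+2^{\ell-\gamma}\big)^{|J|},$$
and (15) follows from (4). ∎
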